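# Max-Pooling Networks are Hard to Learn with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian inputs are the standard assumption under which training a neural network becomes tractable. For one layer of $k$ bias-free ReLU neurons followed by average pooling, this assumption is now known to give a polynomial-time algorithm, whatever the weights. We prove that max pooling behaves differently. There are bias-free max-pooling networks that noisy gradient descent on the population squared loss cannot learn in polynomial time, whichever student architecture is trained. With Gaussian label noise, the same holds for every statistical query algorithm. To our knowledge, these are the first super-polynomial lower bounds for max-linear or max-affine regression with Gaussian inputs and a correctly specified model.

## 1 Introduction

Training a neural network is intractable in the worst case, so a theory of why training works must restrict the problem. Brutzkus and Globerson (2017) showed that restricting the input distribution can be enough. A non-overlapping ReLU filter with average pooling is NP-hard to learn in general, yet gradient descent learns it from Gaussian inputs. They left the analysis of max pooling open.

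For average pooling, tractability has since been extended to arbitrary weights. Every network $\frac1k\sum_i\sigma(w_i\cdot x)$, where $\sigma(z)=\max\{0,z\}$, can be learned from inputs $x\sim N(0,I_d)$ in time $\mathrm{poly}(d,k,1/\epsilon)$. Label noise costs only a polynomial factor (Diakonikolas et al., 2026; Zheng, 2026).

We study the same layer with max pooling,
$$f(x)=\max_{i\le k}\sigma(w_i\cdot x).\tag{1}$$
The learner seeks a predictor $h$, of any form, with small population risk $\ell(h)=\mathbb E(h(x)-f(x))^2$. This is a special case of max-affine regression. There are reasons to expect it to be easy: $f$ is convex and homogeneous, it has no negative output weights that could cancel moments, and polynomially many samples suffice statistically.

For every constant $A$, we construct networks (1) with $d\le k$, $|w_i|\le1$ and $\mathbb Ef^2=1+o(1)$ for which the following hold.

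- **Failure of Gradient Descent:** With exact labels and gradient noise of size $k^{-A}$, gradient descent does not reach risk $c/\log^2k$ in $k^A$ steps. This applies to every student whose size and gradients are bounded by $k^A$ (Theorem 4.2).
- **Statistical Query Hardness:** With label noise of standard deviation $k^{1/A}$, no algorithm reaches this risk using $k^A$ statistical queries of tolerance $k^{-A}$ (Theorem 4.3).

Average pooling is learnable in polynomial time at the same accuracy and noise level, so the obstruction comes from the pooling operation. Section 4 derives both results from the existence of a nearly orthogonal family of networks. Sections 5 and 6 construct that family.

## 2 Related Work

Lower bounds for gradient methods with Gaussian inputs go back to Shamir (2018). For one hidden ReLU layer, Goel et al. (2020) and Diakonikolas et al. (2020) proved super-polynomial lower bounds for correlational queries. They cancel low-degree moments using output weights of both signs, which (1) does not have.

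For max-affine regression, Ghosh et al. (2022) analyze alternating minimization, initialized by a search that is exponential in $k$. Chen et al. (2021) learn general ReLU networks in time polynomial in $d$ but exponential in the network size.

The sublevel sets of (1) are intersections of halfspaces, which Klivans et al. (2008) learn to constant accuracy in time $d^{O(\log k)}$. Hsu et al. (2022) proved a nearly matching statistical query bound in the agnostic model. There the labels may be altered adversarially to remove informative moments, whereas here the network itself must remove them.

We borrow several ideas. Matching moments and then rotating at random is the method of Diakonikolas et al. (2017). Passing from near-orthogonality to query lower bounds is due to Blum et al. (1994), and the argument for noisy gradient descent follows Abbe and Sandon (2020). Our random max-affine functions use the Poisson representation of Brown and Resnick (1977). Exact designs were obtained by topological arguments in Bondarenko et al. (2013). The new step is to cancel moments while remaining a maximum of few linear functions.

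## 3 Preliminaries

Norms and inner products of functions refer to the standard Gaussian measure. Let $\mathbb S$ be the sphere of radius $\sqrt d$, with the uniform measure. For a network $f$, the non-radial part of $f^j$ is
$$\Delta_jf=f^j-(|x|/\sqrt d)^j\,\mathbb E_{\mathbb S}f^j.$$

*Noisy gradient descent* trains a student $h_\theta$ by the updates $\theta\leftarrow\theta-\lambda(\nabla_\theta\ell(h_\theta)+\xi)$, with fresh spherical Gaussian noise $\xi$. The initialization and step sizes are arbitrary but do not depend on $f$. A run is *$A$-bounded* if:

- the number of parameters, the number of steps and all norms $\|\partial h_\theta/\partial\theta_i\|$ are at most $k^A$;
- each coordinate of $\xi$ has standard deviation at least $k^{-A}$.

A *statistical query* of tolerance $\tau$ is a $[-1,1]$-valued function of an input and its label. The oracle may return any number within $\tau$ of its expectation (Kearns, 1998).

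The construction uses constants $J,M,B,D$, chosen in that order, after which $d\to\infty$. With $C_1$ a large absolute integer, set
$$t=MD,\qquad N=d^{C_1D},\qquad r=\lceil5000\log^2N\rceil,\qquad\alpha=\sqrt{2r},\qquad\delta=(2/B)^D.$$
Thus $100\log N\le\alpha\le101\log N$. We write $\tilde O(1)$ for $\alpha^{O(1)}$ and call a quantity *negligible* if it is $\alpha^{-\omega(1)}$. Implied constants may depend on $J,M,B,D$, except that **those in $O_*(\cdot)$ do not depend on $D$**.

Our networks read the input through $N$ *blocks* $y_g=U_g^\top x\in\mathbb R^r$. The blocks come from the following lemma, proved in Appendix A.

**Lemma 3.1.** *There are $U_1,\dots,U_N\in\mathbb R^{d\times r}$ with orthonormal columns such that $\|U_g^\top U_h\|\le d^{-1/3}$ for $g\ne h$, and $\sum_ge(U_g^\top x)$ is constant on $\mathbb S$ for every polynomial $e$ of degree at most $2D$.*

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$. We use the orthonormal basis $(e_\beta)$ of $L^2(\gamma)$ formed by the products $Y(y)P_{Y,m}(|y|^2)$, with $e_0=1$. Here $Y$ runs over an orthonormal basis of homogeneous harmonic polynomials. The $P_{Y,m}$ are the orthonormal polynomials of the law $\chi^2_{r+2\deg Y}$, with positive leading coefficients.

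## 4 Max-Pooling Networks Cannot be Learned Efficiently

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for every integer $J\ge1$ and infinitely many $k$. For some $d\le k$ there is a family $\mathcal F$ of $k^J$ rotations of one network (1), with $|w_i|\le1$, such that:*

1. *$\mathbb Ef^j=1+o(1)$ for $j\le2J$;*
2. *$\|\Delta_1f\|^2\ge2c/\log^2k$;*
3. *$|\langle\Delta_jf,\Delta_jf'\rangle|\le k^{-J}$ for distinct $f,f'\in\mathcal F$ and $j\le J$.*

Given an integer $A\ge1$, take $J=10A^2$ and draw the teacher $f$ uniformly from $\mathcal F$.

**Theorem 4.2.** *Every $A$-bounded run of noisy gradient descent ends with risk at least $c/\log^2k$, with probability $1-o(1)$.*

**Theorem 4.3.** *Let the labels be $f(x)+N(0,\nu^2)$ with $\nu=k^{1/A}$. There is an oracle of tolerance $k^{-A}$ against which every algorithm making at most $k^A$ queries has risk at least $c/\log^2k$, with probability $1-o(1)$.*

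*Proof of both theorems.* By items 1 and 3, the Gram matrix of $(\Delta_jf)_{f\in\mathcal F}$ has norm at most 2. Hence, for every function $g$ and every $j\le J$,
$$\mathbb E_f\langle g,\Delta_jf\rangle^2\le2k^{-J}\|g\|^2.\tag{2}$$
The function $\bar f=f-\Delta_1f$ is common to the family. For a fixed $h$ we have $\ell(h)\ge\|\Delta_1f\|^2-\langle g,\Delta_1f\rangle^2$, where $g$ is the unit vector along $h-\bar f$. So a predictor independent of $f$ has risk at least $c/\log^2k$ with probability $1-o(1)$. It remains to couple each algorithm to one that ignores $f$.

For gradient descent, use the run with teacher $\bar f$. At any $\theta$, the $i$th gradient coordinates of the two runs differ by $2\langle\partial h_\theta/\partial\theta_i,\Delta_1f\rangle$. By the chain rule and (2), the divergence $\mathrm{KL}(\text{run with }\bar f\,\|\,\text{run with }f)$ has mean at most $4k^{6A-J}=o(1)$. Pinsker's inequality gives the coupling.

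For a query $Q$, put $\bar Q(x,v)=\mathbb E\,Q(x,v+N(0,\nu^2))$. Then $|\partial_v^j\bar Q|\le\sqrt{j!}\,\nu^{-j}$, so the expectation of the query is
$$\sum_{j\le J}\frac1{j!}\langle\partial_v^j\bar Q(\cdot,0),f^j\rangle+O(\nu^{-J-1}).$$
Whenever it is a valid answer, the oracle returns this sum with $f^j$ replaced by $f^j-\Delta_jf$. That value does not depend on $f$. By (2), it is invalid with probability $O(k^{2A-J})$. A union bound along the queries generated by these answers finishes the proof. ∎

## 5 Reduction to Finitely Many Coefficients

We first treat the blocks $y_1,\dots,y_N$ as independent Gaussians. A *pooled statistic* is a $[-1,1]$-valued function $X$ of $\tilde O(1)$ maxima $\max_g\phi_c(y_g)$, where each $\phi_c$ has an atomless law under $\gamma$. On the true blocks we write $X_U(x)=X(U_1^\top x,\dots,U_N^\top x)$.

For a polynomial $z=\sum_{\beta\ne0}z_\beta e_\beta$, define
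$$\mathbb E_zX=\mathbb E\Big[X\prod_g(1+z(y_g))\Big].$$
Let $Z$ be the span of the $e_\beta$ with $2D<\deg e_\beta\le2t$. For real $z\in Z$ with $\|z\|\le1/\tilde O(1)$, the function $1+z$ is at least $\frac12$ on the ball $|y|\le2\sqrt r$. We then treat $(1+z)\gamma$ as a probability measure on that ball, which changes $\mathbb E_zX$ by $d^{-\omega(1)}$.

Give $z_\beta$ the weight $\deg e_\beta$. For a function of $z\in Z$, let $\mathcal T$ extract the non-constant Taylor terms of weight at most $2t$. There are $\tilde O(1)$ such monomials, and each has fewer than $M$ factors.

The next lemma says that, up to a small adjustment, these coefficients are all we must cancel. It is proved in Appendix B.

**Lemma 5.1.** *There is a linear, $L^2$-continuous map $\mathrm{Leak}$ from symmetric functions of the blocks to the range of $\mathcal T$. It vanishes on constants, and the following hold uniformly over pooled statistics.*

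1. *$\|\mathrm{Leak}\,X\|\le\tilde O(1)\|X\|+d^{-\omega(1)}$, and $\mathbb E_{\mathbb S}X_U=\mathbb EX+o(1)$.*
2. *Let $P$ be holomorphic and bounded by 1 on a complex ball $\|z\|\le1/\tilde O(1)$. If $|\mathbb E_zX-P(z)|\le N^{-1/5}$ at its real points, then $\mathrm{Leak}\,X-\mathcal TP$ is negligible.*
3. *Let $X=\int w(b)X_b\,db$, with each $X_b$ pooled, $\int|w|\le d^{J/2}$ and $\mathrm{Leak}\,X=0$. If a rotation $R$ satisfies $\|U_g^\top RU_h\|\le d^{-1/3}$ for all $g,h$, then $\mathrm{Cov}_{\mathbb S}(X_U,X_{RU})=O(d^{J-t/5})$.*

We will obtain zero leak with $N^{O(1)}=d^{O(D)}$ neurons, where the implied constant is absolute. Since $t/D=M$ is arbitrary, the covariance is then smaller than any prescribed power of $1/k$.

## 6 A Max-Pooling Network with Zero Leak

We start by pooling one random polytope over all the blocks. A block violates this polytope with probability roughly exponential in its squared norm. Lemma 3.1 makes the first $D$ terms of that exponential harmless, and the remaining leak has size about $\delta$. We cancel it by adding constraints that are rarely active. The main difficulty is that constraints can only be added with positive weights.

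### 6.1 The Network

Put $u(y)=(|y|^2-r)/\alpha$ and $b(s)=(1-2s/\alpha)^{-1/2}$ for $|s|\le\sqrt\alpha$. Then
$$u(y/b(s))=(1-2s/\alpha)u(y)-s.\tag{3}$$
Choose $\eta=1/\tilde O(1)$ so that $\eta|Y|\le\frac12$ on $\{|y|\le5\alpha^{3/2}\}$ for every basis harmonic of degree at most $2t$. Let $G$ be a standard Gumbel variable, so that $\mathbb Ee^{wG}=\Gamma(1-w)$ for $\operatorname{Re}w<1$.

An *elementary multiplier* is a function $(1+\iota'\eta Y(y))\,\mathbb E\,g(u(y)+G)$, where
$$g(v)=1+e^{v/8}+e^{v/4}+\iota\,c_B\,e^{v/8}\cos(\omega v+\vartheta).$$
Here $\iota,\iota'\in\{-1,0,1\}$, $\omega\in[0,B/4]$, $\vartheta\in\mathbb R$, and $Y$ is a non-constant basis harmonic of degree at most $2t$.

For a small enough $c_B>0$ depending only on $B$, the function $\log g$ is convex, with slope in $[0,1]$ and bounded second derivative. To see this, let $g_0$ be $g$ with $\iota=0$, and let $\varrho=e^{v/8}/g_0$. Then $(\log g_0)'\in[\varrho/8,1/4]$ and $(\log g_0)''\in[\varrho/96,1]$. The cosine changes these derivatives by $O(c_BB^2\varrho)$, with an absolute constant.

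A *multiplier* is a sum $q=\sum_{i\le M}\kappa_iq_i$ of elementary multipliers, with $\kappa_i\in[0,1]$. Define
$$\Lambda_q(s,z)=\mathbb E_\gamma\Big[(1+z(y))\,e^{u(y/b(s))}\big(1+q(y/b(s))\big)\Big].$$
In particular, $\Lambda_0$ corresponds to $q=0$. The following lemma is proved in Appendix C.1.

**Lemma 6.1.** *Given $\tilde O(1)$ multipliers $q_c$, possibly repeated, there are functions $\phi_c$ on $\mathbb R^r$ with these properties.*

1. *Each $\phi_c$ is a maximum of at most $N^{500}$ non-constant affine functions, with slopes of norm at most $20\sqrt\alpha$ and constant terms at most $-\alpha/5$.*
2. *Let $|s|\le\sqrt\alpha$, and draw the blocks independently from $(1+z)\gamma$, with $z\in Z$ real and $\|z\|\le1/\tilde O(1)$. The values $\max_g\phi_c(y_g/b(s))$ can be coupled to independent variables $\log\Lambda_{q_c}(s,z)+G_c$. Except with probability $N^{-1/4+o(1)}$, all the differences are at most $N^{-1/4}$.*

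We call $\max_g\phi_c(y_g)$ a *channel*. A *class* is a triple $a=(q,p,n)$ with $q$ a multiplier, $p\in[\frac34,\frac54]$ and $n\in[\frac94,\frac52]$.

Fix a list of $\tilde O(1)$ classes and weights $\rho_a\ge0$ with $\sum\rho_a\le1$. Give each class its own channels $T,T'$ with multiplier 0 and $F,F'$ with multiplier $q$. Set
$$H_a=T+(n-1-p)T'+\tfrac p2(F+F')+\log\frac{\rho_a}{\Gamma(2+p-n)\Gamma(1-p/2)^2}.$$
With one more channel $T_0$ of multiplier 0, let $H=\max\{T_0,\max_aH_a\}$.

All channel coefficients lie in $[0,1]$. Hence $H(\mathbf y)=\max_i(v_i\cdot\mathbf y-c_i)$ with $c_i\ge\alpha/5$, where $\mathbf y=(y_1,\dots,y_N)$. Our network is
$$f_\rho(\mathbf y)=\inf\{b>0:H(\mathbf y/b)\le0\}=\max_i\sigma(v_i\cdot\mathbf y/c_i).$$
Substituting $y_g=U_g^\top x$ gives a network (1) with $|w_i|\le400/\sqrt\alpha$. After repeating neurons, it has exactly $k=d^{C_0D}\ge N$ of them, for an **absolute** integer $C_0$. Also $f_\rho\le\max_g|y_g|$, and $f_\rho$ is pointwise continuous in $\rho$.

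### 6.2 Computing the Leak

In the Gumbel model of Lemma 6.1, the variables $T_0$ and $H_a$ are independent and have densities at most 1. Integrating out $T_0$ and each $T$ shows that $\mathbb E_z1[f_\rho\le b(s)]$ is within $N^{-1/5}$ of
$$P_\rho(s,z)=e^{-\Lambda_0}\prod_a\Phi_a(\rho_aR_a),\qquad R_a=\Lambda_0^{n-p}\Lambda_q^p.\tag{4}$$
Here $\Phi_a(v)=\mathbb Ee^{-v\xi_a}$, where $\xi_a$ is $e^{(n-1-p)G_1+p(G_2+G_3)/2}$ normalized to mean 1. The coefficients of the $G_i$ are at most $\frac34$, so $\mathbb E\xi_a^{5/4}$ is bounded by an absolute constant. Consequently
$$v^m\frac{d^m}{dv^m}\big(\Phi_a(v)-1+v\big)=O_*(v^{5/4})\qquad(v>0,\ 0\le m\le M).\tag{5}$$

For $0\le j<J$, let
$$L_j(\rho)=\mathrm{Leak}\Big(\alpha^{j+1}\int_0^{\sqrt d}(b-1)^j\,1[f_\rho>b]\,db\Big).$$
The vector $L=(L_j)$ is continuous in $\rho$. We claim that, uniformly in $\rho$,
$$L_j(\rho)=-\mathcal T\int_{|s|\le\sqrt\alpha}w_j(s)P_\rho(s,\cdot)\,ds+\text{negligible},\tag{6}$$
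where $w_j(s)=\alpha^{j+1}(b(s)-1)^jb'(s)=(1+o(1))s^j$.

By Cauchy–Schwarz, $\Lambda_q(s,z)=\Lambda_q(s,0)(1+O(\|z\|))$. So $|P_\rho|\le1$ on a small complex ball, and Lemma 5.1(2) handles $|s|\le\sqrt\alpha$. For the remaining $b$ we use Lemma 5.1(1). By (4), the events $f_\rho\le b(-\sqrt\alpha)$ and $f_\rho>b(\sqrt\alpha)$ have negligible probability. The event $f_\rho>2\sqrt r$ has probability $d^{-\omega(1)}$. This proves (6).

### 6.3 The Available Corrections Surround the Origin

Fix a set $\mathcal Y$ of at most $M$ non-constant harmonics, and consider classes whose multipliers use only these. Put $\eta_1=1$ and $\eta_Y=\eta$ otherwise. Rescale the coordinates of $Z$ by writing
$$z=\sum\zeta_{Y,m}\,\eta_Y^{-1}B^{-m}\sqrt{m!}\;YP_{Y,m}.$$
By orthogonality of the harmonics, $R_a$ depends only on the $\zeta_{Y,m}$ with $Y\in\mathcal Y\cup\{1\}$. The coordinates $\zeta_{1,m}$ are called *radial*, and they have $D<m\le t$.

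We compute in the algebra $\mathbb A_{\mathcal Y}$ of polynomials in these coordinates, modulo terms of degree above $M$. Its norm is the sum of the absolute coefficients, which is submultiplicative. Smooth functions act on it by Taylor's formula.

Under $Y^2\gamma$, the variable $u$ converges to $N(0,1)$ with all exponential moments, and $P_{Y,m}$ converges to the normalized Hermite polynomial in $u$. By (3), uniformly for $|s|\le\sqrt\alpha$ and bounded complex $w$,
$$\mathbb E\big[(1+z(y))\,(\eta_YYe^{wu})(y/b(s))\big]=e^{w^2/2-ws}\big(A_Y(w/B)+o(1)\big),\tag{7}$$
where $A_Y(v)=1[Y=1]+\sum_m\zeta_{Y,m}v^m$.

Take $B\ge8$. All exponents $w$ that occur then satisfy $|w|\le B/2$. Thus, both for large $d$ and in the limit,
$$\begin{aligned}
&\Lambda_0=\Lambda_0(s,0)(1+O_*(\delta)),&&\Lambda_0(s,0)=(1+o(1))e^{1/2-s},\\
&\|\Lambda_q\|=O_*(\Lambda_q(s,0)),&&\Lambda_0(s,0)\le\Lambda_q(s,0)=O_*(e^{-s}+e^{-5s/4}).
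\end{aligned}\tag{8}$$
Every integrand below is therefore dominated by a multiple of the integrable function $|s|^je^{-s}(1+e^{-s})^{O_*(1)}\exp(-e^{-s})$. So we may integrate error terms and pass to the limit in $d$.

Using the limiting $\Lambda_q$ given by (7), define
$$[R]=\Big(\text{non-constant part of }\int_{\mathbb R}s^je^{-\Lambda_0}R\,ds\Big)_{0\le j<J}.$$
The vector $[R_a]$ is the first-order effect of class $a$ on the leak.

**Proposition 6.2.** *Given $J$ and $M$, there is a $B$ such that the following holds for all large $D$ and every $\mathcal Y$. For some finite set of classes, the convex hull of the vectors $[R_a]$ contains the ball of radius $\delta^{1/20}$ about zero, in the space of $J$-tuples of elements of $\mathbb A_{\mathcal Y}$ with no constant term.*

The proof is in Appendix C.2. Its main point is that $R_a$ is affine in the multiplier when $p=1$. Moving $p$ slightly above or below 1 then produces the nonlinear terms with either sign.

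### 6.4 Proof of Theorem 4.1

Take $M=10C_0J$, then $B$ from Proposition 6.2, and then $D$ large. Let $\mathcal C_0$ be the set of classes for $\mathcal Y=\emptyset$, and let $\mathcal C_1$ be the disjoint union of the sets for nonempty $\mathcal Y$. The limit (7) depends on $\mathcal Y$ only through the degrees of its members, so we may take $|\mathcal C_1|=\tilde O(1)$.

For probability vectors $\pi^0,\pi^1$ on these sets, use the weights $\rho=(\varepsilon\pi^0,\varepsilon'\pi^1)$. Here $\varepsilon=\sqrt\delta$ and $\varepsilon'=\alpha^{-C}$ for a large constant $C$. Split $L$ into its part $L^0$ on purely radial monomials and the rest $L^1$. Vectors below are projected onto the relevant monomials.

*The radial part.* By (5), (6) and (8),
$$L^0=\varepsilon\sum_{a\in\mathcal C_0}\pi^0_a[R_a]+O_*(\delta+\varepsilon^{5/4})+o(1).$$
For large $D$ and then large $d$, the error is smaller than $\varepsilon\delta^{1/20}$.

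*The remaining part.* The factors of (4) coming from $T_0$ and $\mathcal C_0$ depend only on radial coordinates. Hence
$$L^1=\varepsilon'\sum_{a\in\mathcal C_1}\pi_a^1V_a(\pi^0)+\tilde O(1)\,\varepsilon'^{5/4}+\text{negligible},$$
where the $\tilde O(1)$ does not depend on $C$, and $V_a(\pi^0)$ is the projection of
$$\Big(\int_{|s|\le\sqrt\alpha}w_j\,e^{-\Lambda_0}R_a\prod_{a'\in\mathcal C_0}\Phi_{a'}(\varepsilon\pi^0_{a'}R_{a'})\,ds\Big)_{j<J}.$$

If $a$ belongs to the set for $\mathcal Y$, then $V_a(\pi^0)$ involves only the coordinates of $\mathbb A_{\mathcal Y}$. It is within $O_*(\varepsilon)+o(1)$ of the projection of $[R_a]$. So the convex hull of these vectors contains the ball of radius $\delta^{1/20}/2$ in their coordinate subspace. Every monomial is covered by some $\mathcal Y$. The convex hull of all the $V_a(\pi^0)$ therefore contains a ball about zero of radius $1/\tilde O(1)$. For large $C$, the error in $L^1$ is smaller than $\varepsilon'$ times this radius.

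*Exact cancellation.* Map $\pi=(\pi^0,\pi^1)$ to the set of pairs $\tilde\pi$ of probability vectors satisfying
$$\varepsilon\sum(\pi^0_a-\tilde\pi^0_a)[R_a]=L^0(\pi),\qquad\varepsilon'\sum(\pi^1_a-\tilde\pi^1_a)V_a(\pi^0)=L^1(\pi).$$
The two estimates show that this set is nonempty. It is convex, and the map has a closed graph. Kakutani's theorem gives a fixed point, at which $L=0$. Let $f$ be the corresponding network.

*Item 3.* Since $L=0$, the function $\int_0^{\sqrt d}jb^{j-1}1[f>b]\,db$ has zero leak for $1\le j\le J$. On $\mathbb S$ it equals $f^j$. Draw $k^J$ independent uniform rotations. By concentration on the sphere, a given pair violates the overlap condition of Lemma 5.1(3) with probability at most $\exp(-d^{1/3-o(1)})$. So there is a choice in which every pair satisfies it. By homogeneity,
$$|\langle\Delta_jf,\Delta_jf'\rangle|=(1+o(1))\,|\mathrm{Cov}_{\mathbb S}(f^j,f'^j)|=O(d^{J-2C_0JD})\le k^{-J}.$$

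*Items 1 and 2.* By (4) and Lemma 5.1(1), for $s\in\{0,1\}$,
$$\Pr_{\mathbb S}(f\le b(s))=\exp(-e^{1/2-s})+O_*(\varepsilon)+o(1).$$
Thus $\Pr_{\mathbb S}(f\le1)\ge0.1$ and $\Pr_{\mathbb S}(f>1+1/\alpha)\ge0.4$. It follows that $\|\Delta_1f\|^2=\mathrm{Var}_{\mathbb S}f\ge0.04/\alpha^2$. Since $\alpha\le101\log k$, this gives item 2. Finally, $f$ is $o(1)$-Lipschitz, so the same two bounds and concentration on $\mathbb S$ give item 1. ∎

## 7 Discussion

Gaussian inputs make a bias-free ReLU layer tractable under average pooling. Under max pooling they do not, for gradient descent on the squared loss or for statistical queries on noisy labels. Convexity, homogeneity and polynomial over-parameterization of the student do not help. A positive theory of max pooling in these models must restrict the teacher's weights, for example to a single shared filter.

The results have limits. They are unconditional bounds for restricted classes of algorithms. They are super-polynomial without an explicit rate, and they concern risk of order $1/\log^2k$ rather than a constant. The proof controls any fixed number of moments of the label, which is why Theorem 4.3 needs label noise. Whether an efficient algorithm can exploit exact labels beyond their moments remains open.

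## A Proof of Lemma 3.1

Let $(Q_i)$ be an orthonormal basis of the mean-zero functions on $SO(d)$ that are polynomials of degree at most $2D$ in the entries. It has at most $d^{5D}$ elements. By invariance, $\sum Q_i^2$ equals that number everywhere. Bernstein's inequality along geodesics then bounds the first two derivatives of each $Q_i$ by $d^{O(D)}$. In this proof, the constants in exponents are absolute.

In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. Its spectral gap therefore gives $(\mathbb E\langle\nabla Q_i,\nabla Q_j\rangle)_{ij}\succeq I$.

Draw $O_1,\dots,O_N$ uniformly. If $C_1$ is large, then with high probability:

- the vector $v=\frac1N\sum_gQ(O_g)$ has norm at most $N^{-1/3}$;
- the empirical Gram matrix $K$ of the gradients satisfies $K\succeq I/2$;
- the first $r$ columns of distinct $O_g$ have overlap at most $d^{-2/5}$.

Move each $O_g$ for unit time along the geodesic with velocity $\sum_i\theta_i\nabla Q_i(O_g)$. The average of $Q$ becomes $v+K\theta+E(\theta)$, with $|E(\theta)|\le d^{O(D)}|\theta|^2$. The map $\theta\mapsto-K^{-1}(v+E(\theta))$ preserves the ball of radius $4N^{-1/3}$. By Brouwer's theorem, the average vanishes for some $\theta$ in this ball, and each $O_g$ has then moved by at most $1/d$.

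Let $U_g$ be the first $r$ columns of the moved matrix. For fixed $x\in\mathbb S$, the value $e(U^\top x)$ is a polynomial of degree at most $2D$ on $SO(d)$. Its average over $g$ thus equals its Haar mean, which does not depend on $x$. ∎

## B Missing Proofs for Section 5

In B.1 and B.2 we allow $N'\le2N$ blocks with pairwise overlaps at most $d^{-1/3}$. Each maximum may range over any $N$ of them. For $\boldsymbol\beta=(\beta_g)$, put $e_{\boldsymbol\beta}=\prod_ge_{\beta_g}(y_g)$ and let $|\boldsymbol\beta|$ be its degree. Write $\hat X(\boldsymbol\beta)=\mathbb E[Xe_{\boldsymbol\beta}]$ for independent blocks, and $c(\boldsymbol\beta)=\mathbb E_{\mathbb S}e_{\boldsymbol\beta}$ for the true blocks.

### B.1 Censoring

Call $y$ *active* if $|y|\le2\sqrt r$ and some $\phi_c(y)$ lies in the top $(\log^2d)/N$ fraction of its distribution. Let $\mathcal A$ be the active set, $K$ the number of active blocks, and $\lambda=N'\gamma(\mathcal A)=\tilde O(1)$. A function is *censored* if it depends only on which blocks are active and on their values.

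A pooled statistic $X$ equals a censored function $\bar X$, also bounded by 1, outside two events:

- Some $|y_g|$ exceeds $2\sqrt r$. This has probability $d^{-\omega(1)}$ for both independent and true blocks.
- For some maximum, none of its blocks is active through its function $\phi_c$. This event is censored, and has probability $d^{-\omega(1)}$ for independent blocks.

For every censored $X'$ and every $m$, we claim that
$$\sum_{|\boldsymbol\beta|=m}|\hat X'(\boldsymbol\beta)|\le\tilde O(1)^{m+1}\|X'\|.\tag{9}$$

On $|y|\le2\sqrt r$ we have $\sum_{\deg e_\beta=j}|e_\beta(y)|\le(Cr)^j$ for an absolute $C$. This follows from Cauchy–Schwarz and the formula $\mathbb E_{y'\sim\gamma}(y+iy')^{\otimes j}$ for the Hermite tensor. Let $\bar e_\beta$ equal $e_\beta$ on $\mathcal A$, and equal the conditional mean of $e_\beta$ off $\mathcal A$. For $\beta\ne0$, that mean has absolute value at most $2\int_{\mathcal A}|e_\beta|\,d\gamma$.

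The left side of (9) is at most $\mathbb E|X'|Z_m$, where $Z_m=\sum_{|\boldsymbol\beta|=m}\prod_g|\bar e_{\beta_g}(y_g)|$. With $\theta=1/(8Cr(\lambda+1))$,
$$\sum_m\theta^mZ_m\le e^{1/2}\Big(1+\frac1{4(\lambda+1)}\Big)^K.$$
The right side has bounded $L^2$ norm, which proves (9).

### B.2 From Independent Blocks to the Sphere

**Lemma B.1.** *For $|\boldsymbol\beta|\le\tilde O(1)$ we have $|c(\boldsymbol\beta)|\le d^{-|\boldsymbol\beta|/9}$. For every pooled $X$ and fixed $m\ge0$,*
$$\mathbb E_{\mathbb S}X_U=\sum_{|\boldsymbol\beta|\le m}\hat X(\boldsymbol\beta)c(\boldsymbol\beta)+O(d^{-(m+1)/10}).$$

*Proof.* Take a set $S$ of $\tilde O(1)$ blocks. The Gram matrix $\Sigma$ of their columns satisfies $\|\Sigma-I\|\le\tilde O(1)d^{-1/3}$. The joint density of these blocks relative to $\gamma^S$ is
$$W_S(y)=\kappa_S\,\big(1-y^\top\Sigma^{-1}y/d\big)_+^{(d-|S|r-2)/2}\,e^{y^\top y/2},\qquad\kappa_S=1+o(1).$$
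It is holomorphic and bounded by 2 on the complex ball $|y|\le d^{1/8}$. For real $y$ it is at most $2e^{|y|^2/8}$.

By Cauchy's estimate, its Taylor polynomial of degree below $j$ has error at most
$$4(2|y|/d^{1/8})^j+W_S(y)\,1[|y|>d^{1/8}/2].$$
Thus, for $1\le j\le\tilde O(1)$, the part of $W_S$ of Hermite degree at least $j$ has norm at most $d^{-j/9}$. Since $c(\boldsymbol\beta)=\langle W_S,e_{\boldsymbol\beta}\rangle$ whenever $S$ contains the support of $\boldsymbol\beta$, the first claim follows.

It suffices to prove the second claim for censored functions bounded by 1. Indeed, applying it to the second exceptional event of B.1 shows that this event has probability $O(d^{-(m+1)/10})$ on the sphere.

By inclusion–exclusion, such a function is $\sum_SX_S$. Here $X_S$ depends only on the blocks in $S$, vanishes unless they are all active, and satisfies $|X_S|\le2^{|S|}$. Let $n_0=\lceil100\lambda+\log^2d\rceil$ and $X'=\sum_{|S|<n_0}X_S$. Then
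$$|X-X'|\le3^{n_0}\binom K{n_0}\le2^{-n_0}7^K.$$
On the sphere, the middle term has mean at most $2(3\lambda)^{n_0}/n_0!=d^{-\omega(1)}$. For independent blocks, the last term has $L^2$ norm at most $2^{-n_0}e^{24\lambda}=d^{-\omega(1)}$. So we may replace $X$ by $X'$ on both sides of the claim.

Truncating each $W_S$ below degree $n_0^2$ gives
$$\mathbb E_{\mathbb S}X'_U=\sum_{|S|<n_0}\langle X_S,W_S\rangle=\sum_{|\boldsymbol\beta|<n_0^2}\hat X'(\boldsymbol\beta)c(\boldsymbol\beta)+O\big((4N+1)^{n_0}d^{-n_0^2/9}\big).$$
The error is $d^{-\omega(1)}$. By (9), the terms of degree above $m$ sum to $O(d^{-(m+1)/10})$. ∎

### B.3 Proof of Lemma 5.1

Let $X$ be symmetric, and let $X^{\le2t}$ be its Hermite part of degree at most $2t$. Put $m_\beta=\frac1N\sum_ge_\beta(y_g)$. Inclusion–exclusion over coinciding indices gives
$$N^{-l}\sum_{g_1,\dots,g_l\text{ distinct}}\ \prod_ie_{\beta_i}(y_{g_i})=\prod_im_{\beta_i}+\frac1N\,Q_{\boldsymbol\beta}(m).$$
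When the total degree is at most $2t$, the polynomial $Q_{\boldsymbol\beta}$ has weight at most $2t$ and coefficients $\tilde O(1)$.

This identity expresses $X^{\le2t}$ as a polynomial $Q_X(m)$ that is linear in $X$. In $Q_X$, replace each $m_\beta$ of weight at most $2D$ by its constant value on $\mathbb S$ from Lemma 3.1. Define $\mathrm{Leak}\,X$ as the non-constant part of the result, renaming $m_\beta$ as $z_\beta$. By construction, if $\mathrm{Leak}\,X=0$, then $X^{\le2t}_U$ is constant on $\mathbb S$.

*Item 1* follows from (9) and from Lemma B.1 with $m=0$.

*Item 2.* Expand the product in $\mathbb E_zX$ and use (9). The Taylor coefficients of weight at most $2t$ agree with the coefficients of $Q_X$ up to $\tilde O(1)/N$. The substituted constants are at most $d^{-1/9}$ in absolute value, by Lemma B.1. Hence $\mathrm{Leak}\,X=\mathcal T(\mathbb E_z\bar X)+O(d^{-1/10})$.

For complex $\|z\|\le1/\tilde O(1)$,
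$$|\mathbb E_z\bar X|\le\Big(1+2\int_{\mathcal A}|z|\,d\gamma\Big)^N\le3.$$
At real points of this ball, $\mathbb E_z\bar X=\mathbb E_zX+d^{-\omega(1)}$. So $\mathbb E_z\bar X-P(z)$ is bounded on a complex ball of radius $1/\tilde O(1)$ and is $O(N^{-1/5})$ at its real points. Finite differences with step $N^{-1/(10M)}$, together with Cauchy's estimate, show that its derivatives at zero of order at most $M$ are negligible.

*Item 3.* Apply Lemma B.1 with $m=2t$ to the product of $X_b$ and $X_{b'}$ on the $2N$ blocks $(U_g)$ and $(RU_g)$. By (9), the terms of degree above $2t$ in the product of their truncations contribute at most $\tilde O(1)d^{-2t/9}$. Integrating over $b$ and $b'$ gives
$$\mathbb E_{\mathbb S}[X_UX_{RU}]=\mathbb E_{\mathbb S}[X_U^{\le2t}X_{RU}^{\le2t}]+O(d^{J-t/5}).$$
Both truncations equal one constant on $\mathbb S$. By Lemma B.1, that constant is $\mathbb E_{\mathbb S}X_U+O(d^{J/2-t/5})$. The covariance bound follows. ∎

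## C Missing Proofs for Section 6

### C.1 Proof of Lemma 6.1

**A random max-affine function.** Fix $Y$ and $\iota'$. Let $w\sim N(0,\frac2\alpha I_r)$ and
$$\varpi(w,y)=1[|w|\le10\sqrt\alpha]\,\big(1+\iota'\eta Y(\alpha w/2)\big)\,e^{w\cdot y-\alpha/2}.$$
Tilting by $e^{w\cdot y}$ moves the mean of $w$ to $2y/\alpha$. Since $Y$ is harmonic, for $|y|\le2\sqrt r$,
$$\mathbb E\varpi(w,y)=e^{u(y)}\big(1+\iota'\eta Y(y)+d^{-\omega(1)}\big).$$
Take a Poisson process $(w_i,\tau_i)$ whose intensity is the law of $w$ times Lebesgue measure on $(0,e^{2\alpha}]$. Put
$$\chi(y)=\max_i\log\big(\varpi(w_i,y)/\tau_i\big).$$
With probability $1-O(N^{-20})$, this is a maximum of at most $2e^{2\alpha}$ affine functions with constant terms at most $-\alpha/4$.

Suppose $|y|^2,|y'|^2=(1+o(1))r$ and $|y\cdot y'|\le r/100$. We claim that $(\chi(y),\chi(y'))$ is within total variation distance $N^{-20}$ of independent variables $\log\mathbb E\varpi(w,y)+G$ and $\log\mathbb E\varpi(w,y')+G'$.

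Without the upper bound on $\tau$, each marginal is exactly as claimed. The maximizing point then has $\mathbb E\tau=\mathbb E\varpi^2/(\mathbb E\varpi)^2\le e^{1.1\alpha}$, so the bound matters with probability at most $e^{-0.9\alpha}$. Now compute $\chi(y)$ from the points with $w\cdot y\ge w\cdot y'$, and $\chi(y')$ from the other points. This makes them independent. It changes them with probability at most
$$e^{o(\alpha)}\,\mathbb E\sqrt{\varpi(w,y)\varpi(w,y')}\le\exp\Big(\frac{|y+y'|^2}{4\alpha}-\frac\alpha2+o(\alpha)\Big)\le e^{-0.24\alpha}.$$
This proves the claim.

**One channel.** Let $q=\sum\kappa_iq_i$, where $q_i$ has data $Y_i,\iota'_i,g_i$. Let $\psi_i$ be the maximum of the tangent lines of $\log g_i$ at a $1/N$-grid of $[-\alpha,\alpha]$. Take independent functions $\chi_0,\chi_i,\chi_i'$ as above, where $\chi_i$ uses $(Y_i,\iota_i')$ and the others use $\iota'=0$. Set
$$\phi=\max\Big\{\chi_0,\ \max_i\big(\chi_i+\psi_i(\chi_i')+\log\kappa_i\big)\Big\}-\log N.$$
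The slopes of $\psi_i$ lie in $[0,1]$, so item 1 holds with probability $1-O(N^{-20})$.

Suppose $|u(y)|\le2\alpha^{2/3}$ and $v\ge v_0:=-\alpha^{2/3}$. Condition on the $\chi_i'$ and use $|1-e^{-a}-a|\le a^2$ for $a\ge0$. Since $g_i(u+G)$ has second moment $N^{o(1)}$, we obtain
$$N\Pr(\phi(y)>v)=e^{u(y)-v}(1+q(y))\pm N^{-1+o(1)}.\tag{10}$$

**Fixing the randomness.** Draw the channels independently. Two independent Gaussian points satisfy $|u(y)|,|u(y')|\le\alpha^{2/3}$ and $|y\cdot y'|\le r/200$ with probability $1-d^{-\omega(1)}$. By the claim above, for fixed $s,v$ and $\deg e_\beta\le2t$, the integral
$$I=\int e_\beta(y)\,1[\phi_c(y/b(s))>v]\,d\gamma$$
has variance $O(N^{-20})$.

Apply Chebyshev's inequality with deviation $N^{-2}$ on a $1/N$-grid of $|s|\le\sqrt\alpha$ and $v\in[v_0,\alpha]$. Together with (10), this shows that with high probability, at every grid point,
$$NI=e^{-v}\int e_\beta(y)\,\big(e^u(1+q_c)\big)(y/b(s))\,d\gamma\pm N^{-1+o(1)}.\tag{11}$$

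The set $\{\phi_c\le v\}$ is convex and contains zero. So the event in $I$ shrinks as $s$ or $v$ grows. By (11) for $e_0$, the events at neighboring grid points differ by measure $N^{-2+o(1)}$. Since $|e_\beta|=\tilde O(1)$ on $|y|\le2\sqrt r$, equation (11) extends to all $|s|\le\sqrt\alpha$ and $v\ge v_0$.

Consider next the set of $y$ for which two of the values $\phi_c(y/b(s))$ exceed $v_0$. By independence and Markov's inequality, with high probability it has measure at most $N^{-3/2}$ at $s=-\sqrt\alpha$. By monotonicity, the same holds for all $s$. Fix channels with all these properties.

**Pooling.** Partition $(v_0,\alpha]$ into $\tilde O(1)N^{1/4}$ cells of length at most $N^{-1/4}$, and add the cell $(\alpha,\infty)$. For each block, record which of its values $\phi_c(y_g/b(s))$ exceed $v_0$, and their cells.

A record is nonempty with probability at most $N^{-1+o(1)}$. By Le Cam's inequality, the counts of nonempty records are within total variation distance $N^{-1+o(1)}$ of independent Poisson variables. Records involving two channels have total mean at most $N^{-1/2+o(1)}$. By (11), the remaining means agree with those of independent Poisson processes of intensities $\Lambda_{q_c}(s,z)e^{-v}dv$, up to a total error of $N^{-1/4+o(1)}$.

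The maxima of these processes are $\log\Lambda_{q_c}+G_c$. They all lie in $(v_0,\alpha]$ except with probability $O(1/N)$. Coupling the counts proves item 2. ∎

### C.2 Proof of Proposition 6.2

Put $\tau=\delta^{1/20}$. Suppose a linear functional $\mu=(\mu_j)_{j<J}$, whose largest coefficient has absolute value 1, satisfies $\mu[R_a]\ge-\tau$ for every class. We derive a contradiction. Compactness of the set of such normalized functionals then yields finitely many classes, and separation gives the proposition.

Extend $\mu$ complex-linearly, and by zero on constants. Let $S_q=\Lambda_q/\Lambda_0-1$. This is linear in $q$, and $R_a=\Lambda_0^n(1+S_q)^p$.

**Step 1: the case $p=1$.** If all the signs $\iota,\iota'$ in $q$ are zero, then only $Y=1$ and real exponents $w\le\frac54$ occur in (7). Radial coordinates have $m>D$, so $[R_a]=O_*(\delta)$. Averaging a general $q$ over all its sign flips gives such a multiplier. Each of the at most $4^M$ terms of this average has $\mu$-value at least $-\tau$. Therefore
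$$\mu[\Lambda_0^n(1+S_q)]=O_*(\tau)\qquad\text{for every multiplier }q.$$

**Step 2: varying $p$.** Take $p=1\pm\sqrt\tau$ and expand to second order in $p$, using (8). The two resulting inequalities give
$$\mu[\Lambda_0^n(1+S_q)\log(1+S_q)]=O_*(\sqrt\tau).$$

**Step 3: extracting products.** Every derivative of $(1+v)\log(1+v)$ of positive order is nonzero at $v=0$. Take $q=\sum_{i\le l}\kappa_iq_i$ with $1\le l\le M$. Form the mixed finite difference in $\kappa_1,\dots,\kappa_l$ at zero, with step $\tau^{1/(2l+2)}$. With $\tau'=\tau^{1/(2M+2)}$, we get
$$\mu\Big[\Lambda_0^n\prod_{i\le l}S_{q_i}\Big]=O_*(\tau')\tag{12}$$
for all elementary multipliers $q_i$.

**Step 4: separating the moments.** Let $w=\frac98+\sqrt{-1}\,\omega$ with $\omega\in[0,B/4]$, and let $Y\in\mathcal Y\cup\{1\}$. Since $\Gamma(2-w)\ne0$, the function $q=\eta_YYe^{(w-1)u}$ is a linear combination of elementary multipliers with coefficients $O_*(1)$. By (7),
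$$S_q=e^{(w^2-1)/2-(w-1)s}A_Y(w/B)\,(1+O_*(\delta)).$$
Substitute $l$ such functions into (12), and put $\Omega=\sum_i(w_i-1)$. For all $n\in[\frac94,\frac52]$,
$$\sum_{j<J}\mu_j\Big(\prod_iA_{Y_i}(w_i/B)\Big)\int_{\mathbb R}s^j\exp(-e^{1/2-s})\,e^{-(n+\Omega)s}\,ds=O_*(\tau').$$
By uniqueness of the Laplace transform, these $J$ integrals are linearly independent functions of $n$. They do not depend on $D$, and $\Omega$ ranges over a compact set that does not depend on $D$. Hence, for every $j$,
$$\mu_j\Big(\prod_iA_{Y_i}(w_i/B)\Big)=O_*(\tau').$$

**Step 5: recovering the coefficients.** The left side is a polynomial of degree at most $t$ in each variable $w_i/B$. Its coefficients are values of $\mu_j$ on monomials, and every monomial appears for some choice of $l$ and the $Y_i$.

Each variable ranges over a segment of length $\frac14$ in the unit disc. Bernstein's growth inequality and Cauchy's estimate bound the coefficients by $25^{tl}$ times the maximum over these segments. Therefore
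$$1\le25^{M^2D}\,O_*\big(\delta^{1/(40(M+1))}\big).$$
For $B=4\cdot25^{40M^2(M+1)}$, the right side tends to zero as $D\to\infty$. This is the required contradiction. ∎
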